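\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newcommand{\IoU}{\mathrm{IoU}}

\title{One identity shows that Intersection over Union is neither submodular nor supermodular}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a simpler proof of the theorem of Kerdoncuff and Emonet \cite{KE}: as a function of the predicted set, the Intersection over Union (IoU) is neither submodular nor supermodular. The loss of IoU caused by a set of false positives is a single fraction. One more correct element increases only its numerator, and one more incorrect element increases only its denominator. This gives both strict inequalities of \cite{KE} in their full generality.
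\end{abstract}

\noindent\textbf{Keywords:} Intersection over Union $\cdot$ Jaccard index $\cdot$ Submodular $\cdot$ Supermodular

\section{Definitions}

All sets are subsets of $V=\{1,\dots,m\}$.

\begin{definition}\label{def:sub}
A function $f:2^V\to\mathbb{R}$ is submodular if
\[
f(A\cup\{x\})-f(A)\ \geq\ f(B\cup\{x\})-f(B)
\]
whenever $A\subseteq B$ and $x\in V\setminus B$. It is supermodular if $-f$ is submodular.
\end{definition}

This is the usual definition. The one in \cite{KE} also asks for the inequality when $x\in B\setminus A$, so the violations found below apply to it as well.

\begin{definition}
Fix a nonempty set $Y$, the ground truth. The Intersection over Union, or Jaccard index, of a prediction $A$ is
\[
\IoU_Y(A)=\frac{|A\cap Y|}{|A\cup Y|}.
\]
\end{definition}

\section{The context of this work}

A set function has a convex Lov\'asz extension exactly when it is submodular \cite{Lov}. This fact underlies the surrogates for the IoU in \cite{YB,BRB}, and it motivated the question studied in \cite{KE}.

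The proof in \cite{KE} compares the effect of adding an element $x$ to two nested sets $A$ and $B$. It evaluates a sum of four fractions twice, once for $x\notin Y$ and once for $x\in Y$, and then finds the sign of each result. The shortest earlier proof that we know is due to Berman, Blaschko, Rannen Triki and Yu \cite[Proposition~1]{BBRY}. It makes the same two evaluations more briefly. For $x\notin Y$ it treats only the case $|A\cap Y|=|B\setminus A|=1$, and ends with the convexity inequality $\frac{2}{u+1}<\frac1u+\frac1{u+2}$, where $u=|A\cup Y|$.

We compute instead the effect of adding $B\setminus A$, which has the same formula wherever $x$ lies. One subtraction of two fractions then replaces both evaluations, and both signs can be read from the result. Exchanging the two increments of a second difference is a standard device, and the case $|B\setminus A|=1$ of our formula occurs inside the computation of \cite{KE}. The theorem was already elementary, and our contribution is only this shorter route to it.

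\section{Proof that the IoU is neither submodular nor supermodular}

\begin{theorem}[Kerdoncuff and Emonet]\label{thm}
Let $A\subsetneq B$ with $|A\cap Y|=|B\cap Y|$, let $x\in V\setminus B$, and put
\[
R=\bigl(\IoU_Y(A\cup\{x\})-\IoU_Y(A)\bigr)-\bigl(\IoU_Y(B\cup\{x\})-\IoU_Y(B)\bigr).
\]
If $x\notin Y$ and $A\cap Y\neq\emptyset$, then $R<0$. If $x\in Y$, then $R>0$.
\end{theorem}

\begin{proof}
The nonempty set $B\setminus A$ is disjoint from $Y$, so
\begin{equation}\label{eq:gap}
\IoU_Y(A)-\IoU_Y(B)
=\frac{|A\cap Y|}{|A\cup Y|}-\frac{|A\cap Y|}{|B\cup Y|}
=\frac{|A\cap Y|\,|B\setminus A|}{|A\cup Y|\,|B\cup Y|}.
\end{equation}
Add $x$ to both $A$ and $B$. This preserves $B\setminus A$, so \eqref{eq:gap} still holds, and its left side changes by $R$. If $x\notin Y$, the last fraction keeps its numerator and its denominator grows, so $R<0$ when $A\cap Y\neq\emptyset$. If $x\in Y$, it keeps its denominator and its numerator grows, so $R>0$.
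\end{proof}

Both situations occur. Take $y\in Y$.
\begin{itemize}
\item If there are distinct $z,z'\notin Y$, then $A=\{y\}$, $B=\{y,z\}$ and $x=z'$ give $R<0$. Hence \emph{$\IoU_Y$ is not submodular when $|Y|\leq m-2$}.
\item If there is some $z\notin Y$, then $A=\emptyset$, $B=\{z\}$ and $x=y$ give $R>0$. Hence \emph{$-\IoU_Y$ is not submodular when $|Y|\leq m-1$}.
\end{itemize}

\paragraph{Remark.}
Under Definition~\ref{def:sub}, neither range can be enlarged. If $Y=V$, then $\IoU_Y(A)=|A|/m$ is both submodular and supermodular. If $Y=V\setminus\{z\}$, adding a new element to $A$ changes the IoU by $1/|A\cup Y|$ when that element is in $Y$, and by $-|A\cap Y|/(m(m-1))$ when it is $z$. Both quantities are nonincreasing in $A$, so $\IoU_Y$ is submodular.

\section{Explanation of the apparent contradiction}

In \cite{KE}, Theorem~\ref{thm} is presented as a refutation of \cite[Proposition~11]{YB}. As pointed out in \cite{BBRY}, that inference is incorrect. The variable in \cite{YB} is the set of mispredictions $M=A\triangle Y$, and the statement made there is true. We recall it with the argument of \cite{YB,BBRY}. It is not used above.

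\begin{property}[Yu and Blaschko]
The loss $L(M)=1-\IoU_Y(M\triangle Y)=1-|Y\setminus M|/|Y\cup M|$ is submodular.
\end{property}

\begin{proof}
For $x\notin M$,
\[
L(M\cup\{x\})-L(M)=
\begin{cases}
\dfrac{1}{|Y\cup M|} & \text{if } x\in Y,\\[3ex]
\dfrac{|Y\setminus M|}{|Y\cup M|\,(|Y\cup M|+1)} & \text{if } x\notin Y.
\end{cases}
\]
Both expressions are nonincreasing in $M$.
\end{proof}

Theorem~\ref{thm} therefore does not affect the constructions of \cite{YB,BRB}.

\end{document}
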